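# Recovering the Frame: A Short Proof of a Corrected Masked-Recovery Theorem for Communication-Free Robot Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apartsin, Meshulam and Aperstein ask when a robot that watches some of its teammates can predict its reward on tasks it has never tried. Their recovery theorem, for $m$ robots, $n$ tasks, reward rank $d$ and visibility rate $\rho$, gives a span criterion, a noise bound and a horizon of $O(nd\log n/(\rho m))$ rounds. Its proof assumes that one observed anchor block supplies the robots' latent factors in a common **frame**. We show that the block does not do this, and that the criterion and the noise bound are false if it is the only hypothesis. With the frame given, we derive both from one orthogonal decomposition, and the horizon from one union bound. We then prove the missing step for **generic factors, noiseless readings, uniform exploration and $n\ge2d$**. After $4d+18nd\ln n/(\rho m)$ rounds, minimum-rank completion returns the robot's whole reward row with probability at least $1-2/n-e^{-\rho m/7}$, without an anchor, a frame or the rank. The argument consists of two short lemmas and cites no matrix-completion theorem. It establishes identifiability, not efficient computation.

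## 1. Introduction

Picture a robot that sees a few teammates work on a task and must guess how well it would do there itself. Rewards are inner products of hidden robot and task vectors. If its vector is a linear combination of theirs, its reward is the same combination of their rewards. The hard part is to learn the coefficients when every vector is hidden.

This is the subject of the main theorem of Apartsin, Meshulam and Aperstein [1, Theorem 2], on which their positive anytime and speedup results depend. Assuming a fully observed invertible **anchor block**, it makes four claims:

- An entry is predicted exactly if and only if the robot's factor lies in the span of the factors of the task's visible engagers.
- Noise of level $\sigma$ causes error $O(\sigma\sqrt d/\sigma_{\min}(B))$, where $B$ lists those factors.
- Outside the span, the entry is not identifiable and the learner is left with its prior.
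- Non-adaptive exploration meets the span condition for every task within $O(nd\log n/(\rho m))$ rounds.

**The gap.** The proof in [1] passes from the anchor to linear systems with coefficient matrix $B$, which it treats as known. An anchor fixes coordinates for its own rows, but it need not determine any other robot's factor. The literal statement is therefore false (Proposition 1), and no proof of it is possible. We prove it under the hypothesis that its proof uses, with the fall-back to the prior made precise. We then remove that hypothesis for noiseless uniform exploration.

**Relation to matrix completion.** Once the mask is fixed, uniform exploration samples the visible rows uniformly. Learning the frame is thus a matrix-completion problem, and the order of our horizon agrees with known rates. What we offer is a much lighter proof. It follows one integer, the dimension of a space of candidate reward rows, and shows that each teammate shrinks its expected excess over $d$ by a fixed factor.

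**Contributions.**

1. We give two **counterexamples** to the anchor-only statement (Proposition 1).
2. We prove the **criterion, noise bound and converse** when the frame is known, and the **coverage time** for generic factors under uniform exploration (Theorem 1).
3. We prove **exact recovery with no frame** for generic factors, noiseless readings and uniform exploration, with $n\ge2d$ (Theorem 2). The horizon grows by only $4d$, and an additive term of order $d$ is necessary.

## 2. Related work

**Prediction from a span.** With the frame known, the problem is textbook least squares, and we claim no new idea for that part. Agarwal, Dahleh, Shah and Shen [2] likewise predict an entry from a linear combination of other rows, learning the coefficients on anchors chosen for that entry.

**Completion from random entries.** Recht's simplified analysis of nuclear-norm minimization [3] loses a logarithm against the rate needed here. Hariri [4] and Yan et al. [5] reach the optimal order under incoherence. Yan et al. also give an algebraic proof of minimum-rank identifiability, using coordinate peeling and a polynomial zero-pattern theorem. These results do more than ours in two respects: they cover nongeneric matrices, and the nuclear-norm results give efficient algorithms.

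**Generic completion.** The closest work is by Pimentel-Alarcón, Boston and Nowak [6, 7]. Our *pinning* condition is their kernel test for identifying a subspace from coordinate projections. The plan of using $d$ groups to obtain finiteness and one more to obtain uniqueness is also theirs [7, Corollary 1]. Their sampling theorem [7, Theorem 3] keeps $d+1$ entries per line and verifies an expansion condition on all subsets of a group. In our notation, with $s$ visible robots, it requires $s\ge(d+1)(n-d)$ or the transposed inequality. Our Lemma 1 replaces the expansion argument by one expectation and has no such requirement. We have not found that argument in this literature.

The Jacobian test for completability is due to Singer and Cucuringu [8]. Jackson, Jordán and Tanigawa [9] pass from local to global uniqueness by withholding a vertex. Certifying rigidity through a partition is the method of Krivelevich, Lew and Michaeli [10]. Garamvölgyi, Jackson, Jordán and Villányi [11] obtain a sharp sampling threshold at fixed rank.

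***Table 1.*** *What each route to completion with unknown factors relies on.*

| Route | Deterministic part | Probabilistic part |
|---|---|---|
| Nuclear norm [3, 4, 5] | dual certificate | matrix concentration or high moments |
| Minimum rank [5] | coordinate peeling | zero-pattern counting |
| Sampling patterns [7] | characterization of finite completability | expansion of all subsets |
| Rigidity [11] | high connectivity implies global rigidity | random-graph connectivity theorem |
| **This paper** | one Jacobian and a parameter count | one expectation and Markov's inequality |

## 3. Problem setting

**Reward.** Robot $k$ earns $R_{kj}=\langle p_k,u_j\rangle$ on task $j$, so $R=PU^\top$ with $P\in\mathbb R^{m\times d}$ and $U\in\mathbb R^{n\times d}$. We assume $n\ge2d$ throughout; [1] assumes $d\ll\min(m,n)$. As in the proofs of [1], no centering constraint is imposed on $U$.

The factors are **generic** if their entries are algebraically independent over $\mathbb Q$. This holds almost surely under any distribution with a density. It implies that any $d$ rows of $P$, or of $U$, are linearly independent. Generic factors are also a standing assumption in [1, Appendix A].

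**The observation channel.** Fix a robot $i$. Its visible set $N$ contains $i$, and contains each other robot independently with probability $\rho>0$. Put $s=|N|$, and let $J_k$ be the set of tasks that robot $k$ engages in $T$ rounds. For $k\in N$ and $j\in J_k$, robot $i$ reads $R_{kj}$ plus independent centered Gaussian noise of variance at most $\sigma^2$. For a task $j$, write
$$E=\{k\in N:j\in J_k\},\qquad B=P_E,\qquad L=\operatorname{span}\{p_k:k\in E\}.$$
We write $\sigma_{\min}(B)$ for the smallest nonzero singular value of $B$.

**Interaction.** Under **uniform exploration**, all choices are independent and uniform on $[n]$, and independent of the mask and the factors. This is the non-adaptive policy analyzed in [1]. Set
$$T_0=\frac{9nd\ln n}{s}.$$

**The frame.** Robot $i$ **knows the frame** if it knows $(p_k)_{k\in N}$ up to one common invertible linear map. An anchor with task set $J$ supplies such coordinates, namely $U_Jp_k$, for each robot observed without noise on all of $J$.

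## 4. Method: two estimators

**With the frame.** Collect one reading of task $j$ from each engager into a vector $y$, and predict
$$\hat R_{ij}=w^\top y,\qquad w=(B^\top)^+p_i .$$
This is the least-squares fold-in of [1] with zero ridge. If $p_i\in L$, then $w$ is the shortest solution of $B^\top w=p_i$, so it is the same in every frame.

**Without the frame.** A **completion** is a real matrix $X$, indexed by $N\times[n]$, that matches every noiseless reading. Robot $i$ takes any completion of minimum rank and returns its row $X_i$. This rule does not use $d$.

## 5. Theory: recovery with and without the frame

This section states the results, and Appendix A proves them. We begin with the reason for changing the hypothesis.

**Proposition 1 (an anchor does not supply the frame).** Suppose the factors are generic and unknown.

**(a)** For every $d$, some observation pattern has an invertible $d\times d$ anchor and a task $j$ with $L=\mathbb R^d$, yet its noiseless readings do not determine $R_{ij}$.

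**(b)** Let $d=1$, and let robot $i$'s own readings have fixed positive noise variance. There is a sequence of anchored patterns, with factors in $[1,2]$ and $\sigma_{\min}(B)\to\infty$, on which every estimator of $R_{ij}$ has worst-case error bounded away from zero.

The next statement is the corrected form of [1, Theorem 2].

**Theorem 1 (decentralized masked recovery).** In (a)–(c), fix an observation pattern independent of the noise, and suppose robot $i$ knows the frame.

**(a) Criterion.** Noiseless readings determine $R_{ij}$ if and only if $p_i\in L$. If $L=\mathbb R^d$, they determine $u_j$ in that frame.

**(b) Noise.** If $p_i\in L$, then $\hat R_{ij}$ has root-mean-square error at most $\sigma\|p_i\|/\sigma_{\min}(B)$. For bounded coordinates this is $O(\sigma\sqrt d/\sigma_{\min}(B))$. Moreover:

- If the rows of $B$ are i.i.d. from a fixed law with a finite, positive definite second-moment matrix, then almost surely $\sigma_{\min}(B)=\Theta(\sqrt{|E|})$ as $|E|\to\infty$.
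- If the robot factors are i.i.d. standard Gaussian, $i\notin E$ and $|E|\ge d+2$, the mean-square error averaged over the factors is at most $\sigma^2d/(|E|-d-1)$.

**(c) Converse.** If $p_i\notin L$, every real value of $R_{ij}$ is compatible with the same distribution of readings. Under an independent standard Gaussian prior on $u_j$, every predictor has mean-square error at least $\operatorname{dist}(p_i,L)^2$.

**(d) Coverage.** Fix the mask, and assume generic factors, uniform exploration and $T\ge T_0$. With probability at least $1-1/n$, every task satisfies $p_i\in L$. If $s>d$, every task satisfies $L=\mathbb R^d$ on the same event.

Part (c) gives the exact meaning of the prior floor in [1]: the component of the reward outside the span keeps all of its prior variance. The component inside the span can still be learned.

To remove the frame, we study the space $V=\operatorname{col}(U)\subset\mathbb R^n$, which contains every reward row. Let
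$$V_k=\{x\in\mathbb R^n:\ x\text{ agrees on }J_k\text{ with some vector of }V\}.$$
This is a subspace containing $V$. Say that a group $G$ of robots **pins** $V$ if $\bigcap_{k\in G}V_k=V$.

**Lemma 1 (a random group pins).** For generic factors and uniform exploration, a fixed group of $h$ robots fails to pin $V$ with probability at most $n\,e^{-h(T-2d)/n}$.

**Lemma 2 ($d+1$ groups suffice).** Suppose the factors are generic and $N$ contains $d+1$ disjoint groups that each pin $V$. Then every completion of rank at most $d$ has row space $V$, and is correct on every row $k$ with $|J_k|\ge d$.

Dividing the visible robots into $d+1$ equal groups now gives the result. The groups exist only in the proof, so the robots need not agree on them.

**Theorem 2 (recovery with no anchor and no frame).** Fix the mask, and assume generic factors, noiseless readings, uniform exploration and $T\ge T_0+4d$. With probability at least $1-2/n$, every minimum-rank completion satisfies $X_{ij}=R_{ij}$ for all tasks $j$. If $s>d$, then on the same event its row space is $V$, so it also gives $d$ and all task vectors in a common frame.

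**Corollary 1 (random mask).** Theorems 1(d) and 2 hold over the random mask with $T_0$ replaced by $18nd\ln n/(\rho m)$ and the failure probability increased by $e^{-\rho m/7}$.

## 6. Discussion, limitations, and future work

**What the results say.** For generic factors and noiseless uniform exploration, the conclusion sought in [1] holds: a robot can identify its whole row from its private stream. It can then select the best task from every later offer. The extra $4d$ rounds do not change the order of the horizon when $\rho m\le n\ln n$.

Neither extra term can simply be dropped. If $T<d$, adding to $p_i$ a nonzero vector orthogonal to $\{u_j:j\in J_i\}$ changes row $i$ but no reading. Also, with probability $(1-\rho)^{m-1}$ the robot sees nobody else, so the failure probability needs a term for the mask.

**Limitations.** Theorem 2 gives no efficient way to find a minimum-rank completion. Like the proof in [1], ours does not analyze the alternating least-squares iterates of SwarmCF or an adaptive policy. Our noise bound assumes a known frame.

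**Future work.** Proposition 1(b) rules out a frame-free version of the noise bound for arbitrary patterns. We do not settle whether such a version holds under uniform exploration at the horizon of Theorem 2.

## 7. Conclusion

Given the frame, masked recovery follows from an orthogonal decomposition. For generic factors under noiseless uniform exploration, the frame need not be given. Random groups of teammates pin the space of reward rows, and $d+1$ such groups exclude every other low-rank explanation of the robot's row.

## Appendix A. Proofs of the main results

**Proposition 1 (counterexamples).** *(a)* Observe exactly two full $d\times d$ blocks with disjoint rows and disjoint columns. Put robot $i$ in the first and task $j$ in the second. By genericity, the first block is invertible and $L=\mathbb R^d$. Double the task factors of the second block and halve its robot factors. Every reading is unchanged, while $R_{ij}\ne0$ doubles.

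*(b)* Fix $T=n\ge2$. Let each visible teammate engage every task, and let robot $i$ engage only task 1. For $j=2$ we have $\sigma_{\min}(B)\ge\sqrt{s-1}$. Compare two fixed values of $p_i$, with all other factors equal and $U$ fixed as $s$ grows. The two values of $R_{i2}$ differ by a constant $\delta>0$.

Only the robot's own $T$ readings change in distribution. The two data laws therefore have total variation distance $\tau<1$, independent of $s$. Under one of them, any estimator errs by at least $\delta/2$ with probability at least $(1-\tau)/2$. ∎

**Theorem 1(a)–(c) (one decomposition).** The vector $B^\top w$ is the orthogonal projection of $p_i$ onto $L$. Thus $p_i=B^\top w+z$, where $Bz=0$ and $\|z\|=\operatorname{dist}(p_i,L)$. Writing $y=Bu_j+\eta$ gives
$$\hat R_{ij}-R_{ij}=w^\top\eta-\langle z,u_j\rangle. \tag{1}$$

If $z=0$, the error is $w^\top\eta$. It vanishes without noise. In general its root mean square is at most $\sigma\|w\|\le\sigma\|p_i\|/\sigma_{\min}(B)$. If $L=\mathbb R^d$ and $\eta=0$, then $u_j=B^+y$.

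If $z\ne0$, replace $u_j$ by $u_j+tz$. No reading changes, and $R_{ij}$ moves by $t\|z\|^2$, which is arbitrary. Under the Gaussian prior, $\langle z,u_j\rangle$ has variance $\|z\|^2$ and is independent of the pair consisting of $Bu_j$ and the readings. Since $R_{ij}=w^\top Bu_j+\langle z,u_j\rangle$, the lower bound in (c) follows.

It remains to check the two rates in (b). The first is the strong law of large numbers applied to $B^\top B/|E|$. For the second, $\mathbb E\|w\|^2=\mathbb E\operatorname{tr}(B^\top B)^{-1}$. Each diagonal entry of $(B^\top B)^{-1}$ is the inverse squared distance from one column of $B$ to the span of the others. It has law $1/\chi^2_{|E|-d+1}$, and hence mean $1/(|E|-d-1)$. ∎

*Remark:* by (1), the bound in (c) is attained without noise. It therefore cannot be raised to the full prior variance $\|p_i\|^2$.

**Lemma 1 (contraction).** Fix a subspace $W\supseteq V$ of dimension $d+r$. We claim that
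$$\mathbb E\big[\dim(W\cap V_k)-d\ \big|\ |J_k|=\ell\big]\le r\,\frac{n-\ell}{n-d}. \tag{2}$$
For $\ell<d$ the right side is at least $r$, so there is nothing to prove.

For $\ell\ge d$, condition also on the set $I$ of the first $d$ distinct tasks that $k$ engages. Restriction to $I$ is a bijection from $V$ to $\mathbb R^I$. Hence $W=V\oplus W_0$, where $W_0$ consists of the vectors of $W$ that vanish on $I$. Since $V\subseteq V_k$, we also have $W\cap V_k=V\oplus(W_0\cap V_k)$. As $\dim W_0=r$, we can fix a set $Q\subseteq[n]\setminus I$ of $r$ coordinates that determine each vector of $W_0$.

A vector $x\in W_0\cap V_k$ agrees on $J_k$ with some $v\in V$. This $v$ vanishes on $I$, so $v=0$ and $x$ vanishes on $J_k$. Therefore $\dim(W_0\cap V_k)\le|Q\setminus J_k|$. By symmetry, each element of $Q$ lies outside $J_k$ with probability $(n-\ell)/(n-d)$. This proves (2).

Now $\mathbb E(n-|J_k|)=n(1-1/n)^T$. So one robot multiplies the expected excess dimension by at most
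$$\frac{n}{n-d}\Big(1-\frac1n\Big)^T\le e^{d/(n-d)-T/n}\le e^{-(T-2d)/n}.$$
Start from $W=\mathbb R^n$ and intersect with the $h$ independent spaces $V_k$ in turn. The final excess is a nonnegative integer with mean at most $n\,e^{-h(T-2d)/n}$. Markov's inequality finishes the proof. ∎

*Remark:* with $d=0$ this is the coupon collector's first-moment bound.

**Lemma 2 (uniqueness).** Call the groups $G_0,G_1,\dots,G_d$. Delete from them every robot with $|J_k|<d$. Such a robot has $V_k=\mathbb R^n$, so each group still pins $V$, and in particular is nonempty. Put
$$H=G_1\cup\dots\cup G_d,\qquad K=d(|H|+n-d).$$
Let $X$ be a completion of rank at most $d$, with row space $V'$.

*Step 1: the readings from $H$ include $K$ algebraically independent numbers.* View these readings as polynomials in $(P_H,U)$. A direction $((a_k)_{k\in H},Z)$ lies in the kernel of their Jacobian exactly when
$$Ua_k+Zp_k\ \text{ vanishes on }J_k\quad\text{for all }k\in H.$$
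Evaluate the Jacobian at the true $U$ and at the auxiliary choice $p_k=e_\alpha$ for $k\in G_\alpha$. Column $\alpha$ of $Z$ then lies in $V_k$ for every $k\in G_\alpha$, so it lies in $V$. Thus $Z$ ranges over at most $d^2$ dimensions. It determines every $a_k$, because $U_{J_k}$ has rank $d$.

The Jacobian therefore has rank at least $d(|H|+n)-d^2=K$. Choose $K$ of the polynomials with independent gradients at this point. Their joint image contains an open set, so they satisfy no nonzero polynomial relation. Their values at the true, generic factors are then algebraically independent over $\mathbb Q$.

*Step 2: $V'$ is algebraic over $(P_H,U)$.* Let $r\le d$ be the rank of $X_H$, and choose an invertible $r\times r$ submatrix $X_{I,J}$ of it. The identity $X_H=X_{H,J}X_{I,J}^{-1}X_{I,[n]}$ expresses all entries of $X_H$ rationally in $r(|H|+n-r)$ of them. This count equals $K$ if $r=d$. It is smaller if $r<d$, because $|H|+n\ge2d$.

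The entries of $X_H$ include the $K$ independent numbers of Step 1. Hence $r=d$, and those numbers form a transcendence basis of $\mathbb Q(X_H)$. Consequently the rows of $X_H$ span $V'$, and their entries lie in the field $F$ of real numbers algebraic over $\mathbb Q(P_H,U)$.

*Step 3: the remaining group forces $V'=V$.* Fix $k\in G_0$. By Step 2, the restriction $V'|_{J_k}$ is the common kernel of linear forms with coefficients in $F$. Row $X_k$ belongs to $V'$ and equals $U_{J_k}p_k$ on $J_k$. So each such form $c$ satisfies $c^\top U_{J_k}p_k=0$.

Since $k\notin H$, genericity makes the coordinates of $p_k$ linearly independent over $F$. Thus $c^\top U_{J_k}=0$ for each form, which gives $V|_{J_k}\subseteq V'|_{J_k}$. The first space has dimension $d$ and the second at most $d$, so they are equal. Hence $V'\subseteq V_k$. As $G_0$ pins $V$ and $\dim V'=d$, we conclude that $V'=V$.

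Finally, for any $k\in N$, the vector $X_k-R_k$ lies in $V$ and vanishes on $J_k$. It is zero whenever $|J_k|\ge d$. ∎

*Remark:* this extends [7, Corollary 1] to groups of any size, with any number of readings per robot. The only field theory used is the basic theory of transcendence bases.

**Theorems 1(d) and 2 (the union bound).** Suppose first that $s\le d$. Then $T\ge9n\ln n$, so robot $i$ engages every task itself, except with probability at most $ne^{-T/n}\le n^{-8}$. Both statements follow.

Now let $s>d$. Fix $d+1$ disjoint groups in $N$, each of size $h=\lfloor s/(d+1)\rfloor\ge1$. Then $s\le h(d+1)+d\le3dh$, so
$$(d+1)\,n\,e^{-hT_0/n}\le n^2\cdot n^{-3}=1/n. \tag{3}$$

For Theorem 1(d), a given group misses a given task with probability at most $e^{-hT/n}$. By (3), with probability at least $1-1/n$ every task has an engager in every group. The factors of these engagers span $\mathbb R^d$.

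For Theorem 2, Lemma 1 and (3) show that all the groups pin $V$ with probability at least $1-1/n$. Also $T\ge4d$ and $d/n\le1/2$, so
$$\Pr(|J_i|<d)\le\binom nd\Big(\frac dn\Big)^{4d}\le e^d\Big(\frac dn\Big)^{3d}\le\Big(\frac dn\Big)^d\le\frac{d\,2^{1-d}}n\le\frac1n .$$
The true submatrix $R_N$ is a completion of rank at most $d$. Lemma 2 therefore applies to every minimum-rank completion and gives the claim. ∎

**Corollary 1 (the mask).** We have $\mathbb E\,2^{-s}=\tfrac12(1-\rho/2)^{m-1}\le e^{-\rho m/2}$. By Markov's inequality,
$$\Pr(s\le\rho m/2)\le(2/e)^{\rho m/2}\le e^{-\rho m/7}.$$
Outside this event, $T_0\le18nd\ln n/(\rho m)$. ∎
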